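# Universality of the Gaussian Noise Model for the Pseudo-Marginal Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The pseudo-marginal algorithm runs Metropolis–Hastings with an unbiased estimate in place of the likelihood. Its tuning rules come from an idealized chain whose log-likelihood error is exactly Gaussian. The published justification of this model covers finitely many steps of a random walk, in fixed dimension, on an asymptotically normal posterior. We show that the model is accurate uniformly over targets, proposals, dimensions and time scales, with no mixing assumption on the chain.

If the error is close in law to a fixed Gaussian at every parameter value, the two stationary chains have close mixed moments at any fixed number of times, however far apart. If the second moments of the estimators are also close, the variances of their ergodic averages have ratio close to one, for every function and run length. For parameter-independent errors these conditions are necessary. If they hold only on a set of high posterior probability, the conclusions persist for run lengths up to a power of the inverse excluded mass.

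For random effects models with $T$ observations and $N=O(T)$ samples per observation, under uniform fourth-moment and non-degeneracy conditions, Gaussian noise with parameter-dependent variance predicts every integrated autocorrelation time with relative error $O(T/N^2)$ when $N\gg\sqrt T$. This threshold is sharp. For strongly mixing particle filters the same upper bound holds up to a factor $(\log N)^2$.

## 1. Introduction

When a likelihood cannot be evaluated but has a non-negative unbiased estimator, the estimate can be substituted into the Metropolis–Hastings ratio without changing the target. This is the pseudo-marginal algorithm (Beaumont, 2003; Andrieu & Roberts, 2009; Andrieu et al., 2010). Its user must choose the number $N$ of Monte Carlo samples behind each estimate, balancing the quality of the chain against the cost of an iteration.

The standard recommendations (Pitt et al., 2012; Doucet et al., 2015; Sherlock et al., 2015) are computed for an idealized chain, in which the error in the log-likelihood is Gaussian and does not depend on the parameter. Schmon et al. (2021) gave a formal justification. They showed that, as the number $T$ of observations grows, a rescaled random walk pseudo-marginal chain converges weakly to such a chain. Their theorem needs a fixed dimension and a Bernstein–von Mises limit, and it controls a fixed number of iterations. As they point out, it does not give convergence of the integrated autocorrelation time, which is the quantity being optimized. Nor does it reach the growing time scales of high-dimensional limits.

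The obstacle is that a small change in the noise alters every transition, and these changes might accumulate along a slowly mixing path. We show here that their effect on the law of the chain at given times stays small, however slowly it mixes. Whether the Gaussian model is adequate can therefore be decided from the estimator alone.

There are three contributions.

1. Theorem 1 shows that the actual and idealized chains are asymptotically equivalent, uniformly over samplers. Asymptotic normality of the error suffices for mixed moments at arbitrary times. Convergence of one second moment gives, in addition, equivalence of the variances of ergodic averages. The admissible run length depends on the posterior mass of the region where these conditions fail. Both conditions are necessary when the noise does not depend on the parameter.
2. The variance comparison comes from a non-asymptotic inequality. We construct a metric on noise laws in which $\log(1+\mathrm{IAT})$ is 2-Lipschitz for every sampler, and which is subadditive over independent factors.
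3. Under moment and non-degeneracy conditions, the distance from a random effects estimator to Gaussian noise has exact order $T/N^2$. The Gaussian model, with its variance allowed to depend on the parameter, is thus valid far below the usual regime $N\asymp T$, and it breaks down at $N\asymp\sqrt T$. We prove the same upper bound, up to logarithms, for strongly mixing particle filters.

Proofs not given in the text are in the supplementary material.

## 2. The Pseudo-Marginal Algorithm

### 2.1 Background

A *sampler* is a triple $(\Theta,\pi,q)$ consisting of a standard Borel space, a target distribution and a proposal kernel. Its Hastings ratio is $r(\theta,\theta')$. No irreducibility or smoothness is assumed.

A *noise law* is a distribution on $[0,\infty)$ with mean one. A *noise field* $Q=(Q_\theta)_{\theta\in\Theta}$ is a measurable family of noise laws. In applications, $Q_\theta$ is the law of $W=\hat p(y\mid\theta)/p(y\mid\theta)$.

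From $(\theta,w)$, the algorithm draws $\theta'\sim q(\theta,\cdot)$ and $w'\sim Q_{\theta'}$, and moves to $(\theta',w')$ with probability $\min\{1,r(\theta,\theta')w'/w\}$. Its kernel $P_Q$ is reversible with respect to $\pi(d\theta)\,w\,Q_\theta(dw)$. We write $(\vartheta_k)_{k\ge0}$ for the parameter component of the stationary chain and $E_Q$ for expectation under this chain.

A function $f$ on $\Theta$ is *standardized* if $\pi(f)=0$ and $\pi(f^2)=1$. For such $f$, put
$$
\mathrm{IAT}_n(f,Q)=\frac1nE_Q\Big\{\sum_{k=0}^{n-1}f(\vartheta_k)\Big\}^2 .
$$
The limit $\mathrm{IAT}_\infty(f,Q)\in[0,\infty]$ is the integrated autocorrelation time. Ratios $\infty/\infty$ are read as one.

Let $L_s$ be the law of $e^Z$ with $Z\sim\mathcal N(-s/2,s)$. The *Gaussian noise model* uses the constant field $L_{\sigma^2}$ with the same target and proposal.

### 2.2 Literature review

In the Gaussian model the cost of an iteration is proportional to $1/\sigma^2$, so one minimizes $\mathrm{IAT}_\infty(f,L_{\sigma^2})/\sigma^2$. Pitt et al. (2012) treat $q(\theta,\cdot)=\pi$, Doucet et al. (2015) minimize bounds for general proposals, and Sherlock et al. (2015) use a diffusion limit for product targets. Schmon et al. (2021) tabulate the optimum for Gaussian targets by dimension. Pitt (2026) uses the same noise model to tune autoregressive proposals when the dimension grows with $T$. For strongly mixing particle filters, Bérard et al. (2014) prove that the log-error is asymptotically normal when $N$ is proportional to $T$.

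Several comparisons are available for general noise. Andrieu & Vihola (2016) show that the convex order of noise laws orders asymptotic variances. Sherlock et al. (2017) compare averages of different numbers of estimators. Andrieu & Vihola (2015), Andrieu et al. (2022) and Sherlock (2024) compare the pseudo-marginal chain with the exact one, and the last of these stresses the role of $E(W^2)$. General perturbation bounds, such as those of Rudolf & Schweizer (2018), deteriorate as mixing slows.

Validating the Gaussian model requires a comparison between two non-vanishing, unordered noises, with a constant that tends to one uniformly over samplers. We know of no earlier result of this kind.

## 3. Large Sample Equivalence with the Gaussian Noise Model

### 3.1 Notation and assumptions

Let $(\Theta_T,\pi_T,q_T)$ be any sequence of samplers, with noise fields $Q_T$. Write $d_K$ for the Kolmogorov distance.

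**Assumption 1.** There are $\sigma>0$ and measurable sets $B_T\subseteq\Theta_T$ such that $p_T=1-\pi_T(B_T)\to0$ and
$$\sup_{\theta\in B_T}d_K(Q_{T,\theta},L_{\sigma^2})\to0 .$$

**Assumption 2.** For the same sets, $\sup_{\theta\in B_T}\big|\int w^2Q_{T,\theta}(dw)-e^{\sigma^2}\big|\to0$.

We regard the data as fixed. If the hypotheses hold in probability under the law of the data, so do the conclusions, by passing to subsequences.

Assumption 1 follows from Assumption 3 of Schmon et al. (2021) and posterior consistency, with $B_T$ a slowly shrinking ball. Their other two assumptions, on the shape of the posterior and on the proposal, are not needed.

### 3.2 Equivalence in the large sample regime

**Theorem 1.** *Let $n_T$ be positive integers.*

*(a) Under Assumption 1, if $n_Tp_T\to0$, then for every fixed $j$,*
$$
\sup\Big|E_{Q_T}\prod_{i=0}^jf_i(\vartheta_{k_i})-E_{L_{\sigma^2}}\prod_{i=0}^jf_i(\vartheta_{k_i})\Big|\to0 .
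$$
*The supremum is over $0\le k_0\le\dots\le k_j\le n_T$ and measurable $f_i:\Theta_T\to[-1,1]$.*

*(b) Under Assumptions 1 and 2, if $f_T$ is standardized and $n_T^3\,\pi_T(f_T^4)\,p_T\to0$, then*
$$
\max_{n\le n_T}\Big|\frac{\mathrm{IAT}_n(f_T,Q_T)}{\mathrm{IAT}_n(f_T,L_{\sigma^2})}-1\Big|\to0 .
$$

*(c) If the respective assumptions hold with $B_T=\Theta_T$, then (a) holds uniformly over all times, and (b) holds uniformly over all standardized functions and all $1\le n\le\infty$.*

The proposals are arbitrary, so both limits are uniform over proposals. Part (a) transfers convergence of finite-dimensional distributions under any time rescaling within its range. For example, the diffusion limit of Sherlock et al. (2015) holds in this sense for noise satisfying Assumption 1, whenever the dimension $d_T\to\infty$ obeys $d_Tp_T\to0$.

Suppose that the assumptions hold for all sufficiently slowly shrinking balls, and that the posterior mass outside each fixed ball decays exponentially in $T$. Then every run length $e^{o(T)}$ is covered, provided $\pi_T(f_T^4)=e^{o(T)}$. Some restriction on $n$ is unavoidable, because an infinite second moment outside $B_T$ can make $\mathrm{IAT}_\infty$ infinite (Sherlock, 2024).

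The assumptions on the noise cannot be weakened, even on a space with two points.

**Proposition 1.** *Let $Q_T$ be noise laws that do not depend on $\theta$. If the limit in (a) holds at times $0,1$ for every two-point sampler, then $d_K(Q_T,L_{\sigma^2})\to0$. If the ratio in (b) tends to one at $n=2$ and $n=\infty$ for every two-point sampler, then $d_K(Q_T,L_{\sigma^2})\to0$ and $\int w^2Q_T(dw)\to e^{\sigma^2}$.*

## 4. Outline of the Proof of the Main Result

### 4.1 A metric on noise laws

Write $W'\le_{cx}W$ if $E\phi(W')\le E\phi(W)$ for all convex $\phi$. Two nearby noise laws need not be ordered. We measure how much independent noise must be multiplied into one of them to make it dominate the other. The idea is modelled on the deficiency of Le Cam (1964).

**Definition 1.** For $\chi\ge0$ with mean one, let $\kappa(\chi)=E\{\chi\max(1,\chi)\}$. For noise laws $Q,Q'$, with $W\sim Q$ and $W'\sim Q'$, put
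$$
\delta(Q'\mid Q)=\inf\{\log\kappa(\chi):\ W'\le_{cx}W\chi,\ \chi\text{ independent of }W\},
$$
and $D(Q,Q')=\max\{\delta(Q'\mid Q),\delta(Q\mid Q')\}$.

Let $H_Q(k)=E(W-k)_+$ for $k\ge0$.

**Lemma 1.** *$D$ is a metric with values in $[0,\infty]$. The distance between two products of independent factors is at most the sum of the distances between corresponding factors. Moreover,*
$$E(W'^2)\le e^{D(Q,Q')}E(W^2),\qquad \sup_k|H_Q(k)-H_{Q'}(k)|\le e^{D(Q,Q')}-1 .$$

**Theorem 2.** *Suppose $D(Q_\theta,Q'_\theta)\le\varepsilon$ for all $\theta$. For every sampler and every standardized $f$,*
$$
e^{-2\varepsilon}\le\frac{1+\mathrm{IAT}_\infty(f,Q')}{1+\mathrm{IAT}_\infty(f,Q)}\le e^{2\varepsilon}.
$$
*For each $\eta>0$ there is $\varepsilon_0>0$, depending only on $\eta$, such that if $\varepsilon\le\varepsilon_0$ the corresponding ratio for $\mathrm{IAT}_n$ is within $\eta$ of one for all $n$.*

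**Proposition 2.** *For $s>0$, $D(Q_T,L_s)\to0$ if and only if $d_K(Q_T,L_s)\to0$ and $\int w^2Q_T(dw)\to e^s$.*

### 4.2 Comparison at all times

**Theorem 3.** *For $s,\eta>0$ there is $\varepsilon=\varepsilon(s,\eta)>0$ with the following property. If $d_K(Q_\theta,L_s)\le\varepsilon$ for all $\theta$, then for every sampler, all $j\ge1$, all $k_0\le\dots\le k_j$ and all $|f_i|\le1$,*
$$
\Big|E_Q\prod_{i=0}^jf_i(\vartheta_{k_i})-E_{L_s}\prod_{i=0}^jf_i(\vartheta_{k_i})\Big|\le j\eta .
$$

Taking $j=1$, with $f_0$ proportional to an initial density, gives a statement about mixing. Start both chains from a law with density at most $M$ with respect to $\pi$, with the noise in conditional equilibrium. Their parameter marginals then remain within $M\eta$ in total variation at all times.

The proof compares Dirichlet forms multiplicatively, so the comparison survives any rescaling of time. We then pass from forms to resolvents and from resolvents to powers, as in the convergence theory of Mosco (1994), but uniformly in time. In discrete time this requires excluding near-periodicity, which the noise itself does.

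**Lemma 2.** *Let $\beta=\sup_{\theta,\,x>0}\int\min\{xw,(xw)^{-1}\}Q_\theta(dw)$. For every sampler, the spectrum of $P_Q$ lies in $[-\beta,1]$, and $\mathrm{IAT}_n(f,Q)\ge(1-\beta)/(1+\beta)$ for all $n\le\infty$.*

If $Q_\theta=L_{s(\theta)}$ with $s(\theta)\ge s_0>0$, symmetry and unimodality give $\beta\le E\exp(-s_0^{1/2}|Z|)<1$, where $Z$ is standard normal.

### 4.3 Proof of Theorem 1

Let $Q_T^\circ$ equal $Q_T$ on $B_T$ and $L_{\sigma^2}$ elsewhere. For this field, Theorem 3 gives (a) at all times. Proposition 2, applied along arbitrary sequences $\theta_T\in B_T$, gives $\sup_\theta D(Q^\circ_{T,\theta},L_{\sigma^2})\to0$. Theorem 2 then gives (b) for all $f$ and $n$, with Lemma 2 allowing us to drop the added ones. This proves (c).

Now couple the stationary chains for $Q_T$ and $Q_T^\circ$. While they agree, use the same proposals and acceptance variables, and the same noise at points of $B_T$. Start them at the same parameter, and with the same noise if it lies in $B_T$. They agree until one of them occupies a point outside $B_T$. By stationarity, their first $n$ states differ with probability at most $2np_T$. This proves (a).

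Under either chain, $n^{-1/2}\sum_{k<n}f_T(\vartheta_k)$ has fourth moment at most $n^2\pi_T(f_T^4)$. By the Cauchy–Schwarz inequality, the two values of $\mathrm{IAT}_n$ differ by at most $\{8n^3\pi_T(f_T^4)p_T\}^{1/2}$. Together with Lemma 2, this proves (b). ∎

## 5. Random Effects and State-Space Models

In this section $\theta$ and the data are fixed. The positive constants $c,C,N_0$ depend only on the number $A\ge2$ in the hypotheses. In particular, they do not otherwise depend on the dimension of the parameter or of the latent variables.

### 5.1 Random effects models

Each of $T$ likelihood factors is estimated independently by importance sampling. Thus
$$
W=\prod_{t=1}^T\xi_t,\qquad \xi_t=\frac1N\sum_{i=1}^Nw_{t,i},
$$
where the normalized weights $w_{t,i}\ge0$ are independent, have mean one, and are identically distributed for each $t$. Put $v_t=\operatorname{var}(w_{t,1})$, $m_t=E(w_{t,1}^4)$ and $s=\sum_tv_t/N$. Let $Q$ be the law of $W$.

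**Theorem 4.** *Suppose $T^{-1}\sum_tm_t\le A$, $T^{-1}\sum_tv_t\ge1/A$ and $N\le AT$. If $T/N^2\le c$, then*
$$
c\,T/N^2\le D(Q,L_s)\le C\,T/N^2 .
$$

The weights may be discrete or vanish with positive probability. The variance $s$ may grow almost as fast as $\sqrt T$, in which case the autocorrelation times being compared can be exponentially large in $s$. The next result shows that the threshold also applies to the autocorrelation times themselves.

**Proposition 3.** *Let all weights have one fixed law, independent of $\theta$, with variance $v>0$ and finite fourth moment. Let $q(\theta,\cdot)=\pi$. If $N\to\infty$ and $T/N\to\infty$, then*
$$
\log\frac{\mathrm{IAT}_\infty(f,L_s)}{\mathrm{IAT}_\infty(f,Q)}=\{1+o(1)\}\frac{Tv^2}{2N^2}+o(1).
$$
*In particular, the ratio tends to one if and only if $N/\sqrt T\to\infty$.*

### 5.2 State-space models

Consider the bootstrap particle filter with $N$ particles and multinomial resampling at every step. Let $Q$ be the law of its likelihood estimate divided by $p(y_{1:T})$. Let $\eta_t$ be the law of the hidden state $X_t$ given $y_{1:t-1}$, and put
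$$
h_t(x)=p(y_{t:T}\mid X_t=x),\qquad v_t=\frac{\eta_t(h_t^2)}{\eta_t(h_t)^2}-1,\qquad s=\frac1N\sum_{t=1}^Tv_t .
$$

**Theorem 5.** *Suppose that the initial and transition densities, with respect to some probability measure, take values in $[1/A,A]$. Suppose also that the observation densities satisfy $0<g(y_t\mid x)\le A\,g(y_t\mid x')$ for all $t,x,x'$. If $s\ge1/A$ and $N\ge N_0$, then*
$$
D(Q,L_s)\le C\,T(\log N)^2/N^2 .
$$

### 5.3 Verifying the assumptions

Suppose the hypotheses of either theorem hold on $B_T$ with a common $A$, that $N\asymp T$ and $p_T\to0$, and that $s(\theta)\to\sigma^2>0$ uniformly on $B_T$. Proposition 2 and the triangle inequality then give Assumptions 1 and 2.

For random effects with independent and identically distributed data, the following conditions suffice:

- the posterior is consistent at $\bar\theta\in\mathbb R^d$;
- the fourth moment of a weight is bounded near $\bar\theta$ by an integrable function of the observation;
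- the variance of a weight is continuous in $\theta$, with positive mean $\bar v$ at $\bar\theta$.

The uniform law of large numbers then gives the required convergence on shrinking balls, with $\sigma^2=\bar v\lim T/N$. The supplement of Schmon et al. (2021) provides the moment bound for binomial and Poisson mixed models with Student importance distributions.

## 6. Consequences for Efficient Implementation

The first consequence is non-asymptotic and needs no posterior concentration. It follows from Theorems 2, 4 and 5 and Lemma 2.

**Corollary 1.** *Suppose the hypotheses of Theorem 4 hold at every $\theta$ with a common $A$, and put $\epsilon=T/N^2$. Alternatively, suppose this for Theorem 5, and put $\epsilon=T(\log N)^2/N^2$. If $\epsilon\le c$, then for every sampler and every standardized $f$,*
$$
\Big|\frac{\mathrm{IAT}_\infty(f,Q)}{\mathrm{IAT}_\infty(f,L_{s(\cdot)})}-1\Big|\le C\epsilon .
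$$

Consider any family of proposals and sample sizes satisfying these conditions. A minimizer of $N\times\mathrm{IAT}_\infty$ computed with the field $L_{s(\cdot)}$ is then optimal in that family for the actual algorithm, up to a factor $1+C\sup\epsilon$. For random effects with $N\asymp T$, the loss is $O(1/T)$.

The second consequence concerns the usual constant-variance criterion.

**Corollary 2.** *Suppose Assumptions 1 and 2 hold, with the same sets $B_T$ and with $\sigma^2=\bar v\lim T/N$, along every sequence on which $T/N$ converges in $(0,\infty)$. Let $f_T$ and $n_T$ be as in Theorem 1(b). Then, for each $A$,*
$$
N\,\mathrm{IAT}_n(f_T,Q_T)=\{1+o(1)\}\,T\bar v\,\frac{\mathrm{IAT}_n(f_T,L_{\sigma_N^2})}{\sigma_N^2},\qquad\sigma_N^2=\frac{T\bar v}N,
$$
*uniformly over all proposals, $T/A\le N\le AT$ and $n\le n_T$.*

*Proof.* It suffices to consider subsequences on which $\sigma_N\to\sigma$. Apply Theorem 1(b) to $Q_T$ and Theorem 1(c) to $L_{\sigma_N^2}$. ∎

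These results reduce tuning to a calculation in the Gaussian model, whose answer still depends on the sampler. They do not cover correlated auxiliary variables, proposals that use the auxiliary variables, or burn-in from an arbitrary point. We do not know whether the logarithm in Theorem 5 is needed.

# Supplementary Material

Section S1 collects preliminary tools. Section S2 proves the results of Sections 3 and 4, and Section S3 those of Section 5.

## S1. Dirichlet Forms and the Convex Order

### S1.1 Variational and spectral formulae

Put $\nu(d\theta,d\theta')=\pi(d\theta)q(\theta,d\theta')+\pi(d\theta')q(\theta',d\theta)$. Let $a$ and $a'$ be the densities of the two summands with respect to $\nu$.

Suppose $U\sim m_\theta$ and $w(\theta,U)\sim Q_\theta$. The pseudo-marginal kernel $P$ on pairs $(\theta,u)$ is reversible for $\pi(d\theta)m_\theta(du)w(\theta,u)$. Its image under $(\theta,u)\mapsto(\theta,w)$ is $P_Q$, so we may use any such representation. Its Dirichlet form is
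$$
\mathcal E(g)=\frac12\int\nu(d\theta,d\theta')\,m_\theta(du)\,m_{\theta'}(du')\min(aw,a'w')\,(g-g')^2,\tag{1}
$$
where $w',g'$ denote values at $(\theta',u')$. For $\lambda>0$,
$$
R_\lambda(F):=\langle F,(\lambda+I-P)^{-1}F\rangle=\sup_{g\text{ bounded}}\{2\langle F,g\rangle-\lambda\|g\|^2-\mathcal E(g)\}.\tag{2}
$$
The use of (2) to compare chains goes back to Caracciolo et al. (1990).

Let $e$ be the spectral measure on $[0,2]$ of a standardized $f$ for $I-P$. Then
$$R_\lambda(f)=\int\frac{e(dx)}{\lambda+x},\qquad 1+\mathrm{IAT}_\infty=2\lim_{\lambda\downarrow0}R_\lambda(f),\qquad \mathrm{IAT}_n=\int F_n\,de,$$
where
$$
F_n(x)=\sum_{|k|<n}\Big(1-\frac{|k|}n\Big)(1-x)^{|k|}=\frac{2-x}x-\frac{2(1-x)\{1-(1-x)^n\}}{nx^2}\ge0 .\tag{3}
$$

**Lemma 3.** *Let $\mathcal K\subset C[0,1]$ be relatively compact and let $\eta>0$. There is $\varepsilon>0$ with the following property. If $\mu,\mu'$ are measures on $[0,1]$ of mass at most two, and $|\int(1+ty)^{-1}(\mu-\mu')(dy)|\le\varepsilon$ for all $t\ge0$, then $|\mu(\phi)-\mu'(\phi)|\le\eta$ for all $\phi\in\mathcal K$.*

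*Proof.* The closed span of the functions $(1+ty)^{-1}$ contains their $t$-derivatives at zero, hence all polynomials. So $\mathcal K$ has a finite $\eta/8$-net consisting of finite linear combinations of these functions. Choose $\varepsilon$ so that the discrepancy on each member of the net is at most $\eta/2$. ∎

### S1.2 A criterion for domination

For noise laws, $W'\le_{cx}W$ is equivalent to $H_{Q'}\le H_Q$. A function $H$ on $[0,\infty)$ equals $H_\Lambda$ for some noise law $\Lambda$ exactly when it is convex, non-increasing and 1-Lipschitz, with $H(0)=1$ and $H(\infty)=0$. The second moment of $\Lambda$ is then $2\int H$.

**Lemma 4.** *Suppose $H_{Q'}\le(1-p)H_Q+pH_\Lambda$ for some $p\in[0,1]$. Let $\chi\sim(1-p)\delta_1+p\Lambda$ be independent of $W$. Then $W'\le_{cx}W\chi$ and $\log\kappa(\chi)\le2p\int H_\Lambda$.*

*Proof.* Jensen's inequality in $W$ gives $E(W\chi-k)_+\ge(1-p)H_Q(k)+pH_\Lambda(k)$. Also $\kappa(\chi)\le1+p\int x^2\Lambda(dx)$. ∎

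## S2. Proofs of Sections 3 and 4

### S2.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Multiplication by an independent non-negative variable preserves the convex order. For independent factors, $\kappa(\chi\chi')\le\kappa(\chi)\kappa(\chi')$. These facts give subadditivity and the triangle inequality.

If $W'\le_{cx}W\chi$, then $E(W'^2)\le E(W^2)\kappa(\chi)$, and
$$H_{Q'}\le H_Q+E(\chi-1)_+\le H_Q+\kappa(\chi)-1 .$$
This proves the two bounds and shows that $D$ separates laws. ∎

*Proof of Lemma 2.* For $b,b'>0$, the Cauchy–Schwarz inequality gives
$$
\min(b,b')(g-g')^2\le\{1+\min(b/b',b'/b)\}(bg^2+b'g'^2).
$$
Apply this in (1) with $b=aw$ and $b'=a'w'$. Using symmetry and integrating over $w'$, we get $\mathcal E(g)\le(1+\beta)\|g\|^2$. The bound on $\mathrm{IAT}_n$ follows from (3), since $F_n\ge1$ on $[0,1]$ and $F_n(x)\ge(2-x)/x$ on $[1,2]$. ∎

### S2.2 Proof of Theorem 2

Fix $K>e^\varepsilon$. For each $\theta$ there is $\chi_\theta$ with $\kappa(\chi_\theta)\le K$ and $W'_\theta\le_{cx}W_\theta\chi_\theta$. These are Borel conditions on $\theta$ and the law of $\chi_\theta$. By von Neumann's selection theorem the law can be chosen measurably outside a $\pi$-null set, which does not affect (1) or (2). Let $Q''_\theta$ be the law of $W_\theta\chi_\theta$. We show that
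$$
R^{Q'}_\lambda(f)\le R^{Q''}_\lambda(f)\le K^2R^Q_\lambda(f).\tag{4}
$$

*First inequality.* This is the comparison of Andrieu & Vihola (2016). By the measurable form of Strassen's theorem (Leskelä & Vihola, 2017), there is a pair $U=(U_1,U_2)$ with marginals $Q'_\theta,Q''_\theta$ and $E(U_2\mid U_1)=U_1$. Represent $Q''$ by $U$ with weight $U_2$, and restrict the supremum in (2) to functions $g(\theta,u_1)$. The terms $\langle f,g\rangle$ and $\|g\|^2$ equal those for $Q'$. Since the minimum is jointly concave, conditional Jensen shows that the Dirichlet form is at most that for $Q'$.

*Second inequality.* Represent $Q''$ by $(w,\chi)$ with weight $w\chi$. Given bounded $g(\theta,w,\chi)$, put $\bar g(\theta,w)=E\{\chi_\theta\,g(\theta,w,\chi_\theta)\}$. Then $\langle f,g\rangle=\langle f,\bar g\rangle$ and $\|\bar g\|\le\|g\|$.

Let $\chi,\chi'$ be independent copies of $\chi_\theta,\chi_{\theta'}$. By the Cauchy–Schwarz inequality,
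$$
(\bar g-\bar g')^2=[E\{\chi\chi'(g-g')\}]^2\le E\{\chi\chi'\max(\chi,\chi')\}\;E\{\min(\chi,\chi')(g-g')^2\}.
$$
The first factor is at most $K^2$, because $\max(\chi,\chi')\le\max(1,\chi)\max(1,\chi')$. Also
$$\min(aw,a'w')\min(\chi,\chi')\le\min(aw\chi,a'w'\chi').$$
Hence $\mathcal E^Q(\bar g)\le K^2\mathcal E^{Q''}(g)$. The expression in (2) for $Q''$ is therefore at most
$$
2\langle f,\bar g\rangle-K^{-2}\{\lambda\|\bar g\|^2+\mathcal E^Q(\bar g)\}\le K^2R_\lambda^Q(f).
$$
The factorization of the minimum is the device of Doucet et al. (2015). The constant $E\{\chi\chi'\max(\chi,\chi')\}$ appears in Sherlock's (2024) comparison with the exact chain.

Letting $K\downarrow e^\varepsilon$ in (4) and using symmetry gives
$$
e^{-2\varepsilon}\le R^{Q'}_\lambda(f)/R^Q_\lambda(f)\le e^{2\varepsilon}\qquad(\lambda>0).\tag{5}
$$
The first assertion follows as $\lambda\downarrow0$.

*Finite runs.* Put $\lambda=1/n$, and let $e,e'$ be the two spectral measures. Multiply each by $\{(\lambda+x)R^Q_\lambda(f)\}^{-1}$, and let $\mu,\mu'$ be the images under $y=(1+nx)^{-1}$. Then $\mu$ is a probability measure and
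$$\int(1+ty)^{-1}\mu(dy)=R^Q_{(1+t)\lambda}(f)/R^Q_\lambda(f).$$
The same identity holds for $\mu'$ with $Q'$ in the numerator. By (5), these integrals differ by at most $e^{2\varepsilon}-1$.

Put $v=1/y-1$, and define $\phi_n(y)=(\lambda+x)\{1+F_n(x)\}$ at $x=\min(v/n,2)$. Each $\phi_n$ is continuous and positive on $[0,1]$. Moreover $\phi_n$ converges uniformly to
$$
\phi(y)=2(1+1/v)\{1-(1-e^{-v})/v\},\qquad\phi(0)=2,\quad\phi(1)=1 .
$$
For bounded $v$, this follows by viewing the sum in (3) as a Riemann sum. For $v\ge V$ and $n\ge V$, the closed form in (3) shows that both functions equal $2+O(1/V)$.

As $\phi$ is positive, the family $\{\phi_n\}$ is relatively compact and bounded away from zero. The ratio in the theorem equals $\mu'(\phi_n)/\mu(\phi_n)$, so Lemma 3 completes the proof. ∎

### S2.3 Proof of Proposition 2

If $D(Q_T,L_s)\to0$, Lemma 1 gives convergence of second moments and of the convex functions $H_{Q_T}$. Their derivatives then converge. Since $L_s$ is continuous, $d_K(Q_T,L_s)\to0$.

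Conversely, the two limits make the squares uniformly integrable. Fix $p\in(0,1)$. Choose $K\ge1$ such that $E(W^2;W>K)\le p$ under $L_s$, and under $Q_T$ for all large $T$. Let $(Q,Q')$ be the pair $(Q_T,L_s)$ in either order, and put
$$
G(k)=\max\big[\,pH_{L_s}(k/2),\ E\{(W'-k)_+;W'>K\}\,\big].
$$
Both entries are convex, non-increasing and $p$-Lipschitz, and $G(0)=p$. Thus $G=pH_\Lambda$ for a noise law $\Lambda$, and $2\int G\le p(2e^s+1)$.

For $k>K$ we have $H_{Q'}(k)\le G(k)$. For $k\le K$, use $|H_{Q_T}(k)-H_{L_s}(k)|\le k\,d_K(Q_T,L_s)$ to get
$$
H_{Q'}(k)-(1-p)H_Q(k)\le pH_{L_s}(k)+2k\,d_K(Q_T,L_s).
$$
This is at most $pH_{L_s}(k/2)$ once $4d_K(Q_T,L_s)\le pL_s\{(K,\infty)\}$. Lemma 4 gives $\limsup D(Q_T,L_s)\le p(2e^s+1)$, and $p$ is arbitrary. ∎

### S2.4 Proof of Theorem 3

Constants $C$ in this proof depend only on $s$. Represent both chains with $u$ uniform on $(0,1)$, using the quantile functions $w_1(\theta,u)$ of $Q_\theta$ and $w_2(u)$ of $L_s$. Subscripts 1 and 2 refer to these two chains, whose invariant laws are $\pi_1$ and $\pi_2$.

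Fix $\delta\in(0,1/4)$. Choose $J=[u_0,1-u_0]$, with $u_0>0$, such that $\int_{J^c}(1+w_2)\,du\le\delta$. On $J$ we have $w_2(u-\varepsilon)\le w_1(\theta,u)\le w_2(u+\varepsilon)$. For small $\varepsilon$, the ratios $w_1/w_2$ and $w_2/w_1$ are therefore at most $1+\delta$ on $J$. Both weights have mean one and are monotone, so for every $\theta$,
$$
\int_{J^c}w_i\,du\le2\delta,\qquad\int|w_1-w_2|\,du\le4\delta,\qquad w_i\ge w_*:=\tfrac12e^{-s/2}\ \text{ on }(\tfrac12,1).\tag{6}
$$

*Step 1: forms.* Let $K(u,dv)$ be the kernel that leaves $u\in J$ unchanged and sends $u\notin J$ to a uniform point of $(1/2,1)$. For $\{i,l\}=\{1,2\}$ and $a,x\ge0$, we have the inequality between measures
$$
\int du\,K(u,dv)\min\{aw_l(\theta,u),x\}\le(1+C\delta)\min\{aw_i(\theta,v),x\}\,dv .\tag{7}
$$
Indeed, $J$ contributes a factor at most $1+\delta$. By (6), its complement contributes at most $2\int_{J^c}\max(1,w_l/w_*)\,du\le C\delta$.

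Apply Jensen's inequality to the square in (1), and then (7) in each of $u$ and $u'$. This gives
$$\mathcal E_l(Kg)\le(1+C\delta)^2\mathcal E_i(g).$$

*Step 2: resolvents.* Let $|F(\theta,u)|\le1$. By (2),
$$
\|F\|_i^2-\lambda R^i_\lambda(F)=\min_g\{\|g-F\|_i^2+\mathcal E_i(g)/\lambda\}\le1 .
$$
The minimizer $g=\lambda(\lambda+I-P_i)^{-1}F$ satisfies $|g|\le1$. By (6),
$$\|Kg-F\|_l^2\le(1+\delta)\|g-F\|_i^2+8\delta .$$
Use $Kg$ as a competitor for chain $l$, and then exchange the roles of the chains. Since $\|F\|_1^2$ and $\|F\|_2^2$ differ by at most $4\delta$, we obtain
$$
\sup_{\lambda>0}|\lambda R^1_\lambda(F)-\lambda R^2_\lambda(F)|\le C\delta .\tag{8}
$$

*Step 3: powers.* The integrand in Lemma 2 has total variation two as a function of $w$. For small $\varepsilon$, both spectra therefore lie in $[-\beta,1]$ for some $\beta=\beta(s)<1$.

Fix $k\ge1$. Let $\mu_i$ be the image under $y=(1+kx)^{-1}$ of the spectral measure of $F$ for $I-P_i$. With $\lambda=(1+t)/k$,
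$$
\frac1{1+ty}=1-\frac t{1+t}\,\frac\lambda{\lambda+x}.
$$
By (6) and (8), the hypothesis of Lemma 3 holds with $C\delta$ in place of $\varepsilon$.

Define $\phi_k(y)=(1-x)^k$ at $x=\min\{(1/y-1)/k,\,1+\beta\}$. Because $\beta<1$, these continuous functions converge uniformly to $\exp(1-1/y)$, so they form a relatively compact family. Lemma 3 and polarization show that
$$\langle G,P_1^kF\rangle_1-\langle G,P_2^kF\rangle_2$$
is arbitrarily small for small $\delta$, uniformly in $k$, in the sampler, and in $|F|,|G|\le1$. Take $G$ to be the sign of $P_1^kF-P_2^kF$ and use (6). For $\delta$ small enough, $4\delta\le\eta/2$ and
$$
\sup_k\sup_{|F|\le1}\|P_1^kF-P_2^kF\|_{L^1(\pi_2)}\le\eta/2 .\tag{9}
$$

*Step 4: several times.* Put $F^i_j=f_j$ and $F^i_{l-1}=f_{l-1}P_i^{k_l-k_{l-1}}F^i_l$. The two expectations in the theorem are $\pi_i(F_0^i)$. Since $P_2$ contracts $L^1(\pi_2)$, (9) gives $\|F_0^1-F_0^2\|_{L^1(\pi_2)}\le j\eta/2$. Replacing $\pi_2$ by $\pi_1$ costs at most $4\delta$. ∎

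### S2.5 Proof of Proposition 1

Take $\pi$ uniform on $\{0,1\}$, with $q(0,1)=1$ and $q(1,0)=r\in(0,1]$. For independent $W,W'\sim Q_T$,
$$\operatorname{pr}(\vartheta_0\ne\vartheta_1)=E\min(W,rW')=1-\mathrm{IAT}_2/2 .$$
Under either hypothesis this converges to its value under $L_{\sigma^2}$. By symmetry, $E\min(W,rW')$ converges for every $r>0$.

Let $\bar W\sim wQ_T(dw)$ be independent of $W'$, and put $V=W'/\bar W$. Then $E\min(W,rW')=rE\min(V,1/r)$. Convergence of these concave functions implies that $\log V$ converges in law to $\mathcal N(-\sigma^2,2\sigma^2)$.

By Markov's inequality, $\log W'$ is bounded above in probability. Since $\operatorname{pr}(\bar W\le x)\le x$, $\log\bar W$ is bounded below in probability. Their difference is tight, so both are tight. Along a subsequence they have limit laws $\gamma(dz)$ and $e^z\gamma(dz)$.

Cramér's theorem states that independent variables with a normal sum are themselves normal. Hence $\gamma$ is normal, and $\int e^z\gamma(dz)=1$ forces $\gamma=\mathcal N(-s/2,s)$ for some $s$. Comparing variances gives $s=\sigma^2$, which proves $d_K(Q_T,L_{\sigma^2})\to0$.

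Next take $q(\theta,\cdot)=\pi$. For any constant field $Q$, the acceptance probability at $w$ is $\{1-H_Q(w)\}/w$. The autocorrelation at lag $k$ is the probability of $k$ successive rejections. Thus, as in Pitt et al. (2012),
$$
1+\mathrm{IAT}_\infty(f,Q)=2E\Big\{\frac{W^2}{1-H_Q(W)};\,W>0\Big\}.\tag{10}
$$
Under $Q_T$ the integrand converges in law. By hypothesis its mean converges to the finite mean of the limit, so it is uniformly integrable. It dominates $W^2$, and therefore the second moments converge. ∎

## S3. Proofs of Section 5

Throughout, $z$ is complex with $0\le\operatorname{Re}z\le3$, and $u=\operatorname{Im}z$. Thus $\operatorname{Re}\{z(z-1)\}\le6-u^2$. Also $\int w^zL_s(dw)=e^{z(z-1)s/2}$.

### S3.1 From complex moments to the metric

**Lemma 5.** *Let $s\le S$ and $\psi(k)=\min(k,k^{-2})$. There are $c_S,C_S>0$ with the following property. If $|H_Q-H_{L_s}|\le\varepsilon\psi$ and $\varepsilon\le c_S$, then $D(Q,L_s)\le C_S\varepsilon$. Both dominations hold with a factor $\chi$ whose law depends only on $S$ and $\varepsilon$, and $\log\kappa(\chi)\le C_S\varepsilon$.*

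*Proof.* Let $3c=1-H_{L_S}(1)$ and $K^2=e^{3S}+1$. Convexity gives $H_{L_s}(k)\le1-3c\min(k,1)$, and the third moment gives $H_{L_s}(k)\le e^{3S}k^{-2}$. With $b=4K/c$,
$$
H_{L_s}(k)+2c\psi(k)\le\min\{1-c\min(k,1),\,K^2k^{-2}\}\le(1+k/b)^{-2}=:H_\Lambda(k).
$$
For the last inequality, use $H_\Lambda(k)\ge1-2k/b$ when $k\le2K$, and $1+k/b\le k/K$ otherwise.

Let $\varepsilon\le c$ and $p=\varepsilon/c$. If $H$ is either $H_Q$ or $H_{L_s}$, then $H_\Lambda\ge H+c\psi$. So $(1-p)H+pH_\Lambda\ge H+\varepsilon\psi$, which dominates the other function. Apply Lemma 4, noting that $\int H_\Lambda=b$. ∎

The next lemma uses an inversion formula familiar from option pricing (Carr & Madan, 1999).

**Lemma 6.** *Let $V>0$ have a finite third moment, and let $L\sim L_s$. Suppose that*
$$
\int_{\mathbb R}\frac{|E(V^z)-E(L^z)|}{|z(z-1)|}\,du\le\varepsilon
$$
*on each line $\operatorname{Re}z\in(0,1/2]\cup\{3\}$. Then*
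$$|E\min(V,k)-E\min(L,k)|\le\varepsilon k,\qquad|E(V-k)_+-E(L-k)_+|\le\varepsilon k^{-2}.$$

*Proof.* By residues, $(2\pi)^{-1}\int w^zk^{1-z}\{z(z-1)\}^{-1}du$ equals $(w-k)_+$ if $\operatorname{Re}z>1$, and $-\min(w,k)$ if $0<\operatorname{Re}z<1$. Take expectations, and let $\operatorname{Re}z\downarrow0$ in the second case. ∎

For a variable with mean one, $E\min(V,k)=1-E(V-k)_+$. The two bounds then give the hypothesis of Lemma 5.

### S3.2 Proof of Theorem 4

Since $T/N^2\ge1/(AN)$, choosing $c$ small makes $N$ as large as we need. Also $m_t\ge\max(1,v_t^2)$, so $v_t\le(AT)^{1/2}\le CN$.

*Lower bound.* We have $E(W^2)=\prod_t(1+v_t/N)$. By Lemma 1,
$$
D(Q,L_s)\ge\sum_t\{v_t/N-\log(1+v_t/N)\}\ge c\sum_tv_t^2/N^2\ge cT/N^2 .
$$

*Step 1: blocks.* Call $t$ *good* if $v_t\ge1/(2A)$ and $m_t\le8A^4$. By the Cauchy–Schwarz inequality, at least $T/(4A^3)$ indices meet the first condition. By Markov's inequality, at most $T/(8A^3)$ fail the second.

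Deal the good indices evenly into $\lceil T/N\rceil$ blocks. Each block receives between $cN$ and $N$ of them. Assign each remaining index in turn to a block whose current sum of $v_t$ is smallest. Every block $I$ then has $s_I=\sum_{t\in I}v_t/N\le C$.

Put $\varepsilon_I=\sum_{t\in I}m_t/N^2$. Then $\varepsilon_I\ge c/N$ and $\sum_I\varepsilon_I\le AT/N^2$. By subadditivity it suffices to show that $W_I=\prod_{t\in I}\xi_t$ is within distance $C\varepsilon_I$ of $L_{s_I}$.

*Step 2: one factor.* Let $x=\xi_t-1$ and $\tilde\xi_t=\max(\xi_t,1/2)$. Then $E(x)=0$, $E(x^2)=v_t/N$, and $|E(x^3)|+E(x^4)\le Cm_t/N^2$. Moreover,
$$
\Big|\tilde\xi_t^z-\sum_{l=0}^3\binom zlx^l\Big|\le C|z|(1+|z|)^3x^4 .
$$
For $|x|\le1/2$ this is Taylor's theorem. Otherwise, bound the terms with $l\ge1$ separately, and use
$$|\tilde\xi_t^z-1|\le|z|\,|\log\tilde\xi_t|\max(1,\tilde\xi_t^3)\le C|z|x^4 .$$
Taking expectations and expanding the exponential gives
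$$
\big|E(\tilde\xi_t^z)-e^{z(z-1)v_t/(2N)}\big|\le C|z|(1+|z|)^3m_t/N^2 .\tag{11}
$$
Applying (11) at $\operatorname{Re}z$ gives
$$
|E(\tilde\xi_t^z)|\le\exp(3v_t/N+Cm_t/N^2).\tag{12}
$$

*Step 3: damping.* There is $c_1>0$ such that, for good $t$ and $|u|\le c_1N$,
$$
|E(\tilde\xi_t^z)|\le\exp\{C/N-c\min(u^2/N,1)\}.\tag{13}
$$
By (11), the left side is at most $e^{(6-u^2)v_t/(2N)}+C(1+u^4)/N^2$. This gives (13) for $|u|\le c_0\sqrt N$, with $c_0$ small.

For larger $|u|$, the inequality $|\log\tilde\xi_t-x|\le Cx^2$ gives
$$
|E(\tilde\xi_t^z)-E(e^{iux})|\le E|\tilde\xi_t^{\operatorname{Re}z}-1|+C|u|E(x^2)\le CN^{-1/2}+C|u|/N .
$$
A third-order expansion of the characteristic function of one weight shows that, for small $c_1$,
$$|E(e^{iux})|\le e^{-u^2v_t/(4N)}\le e^{-c_0^2/(8A)}.$$
For $c_1$ small and $N$ large, the sum of these bounds stays a fixed amount below one. This proves (13).

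*Step 4: the product.* The lognormal factors in (11) also satisfy (12) and (13). Put $V=\prod_{t\in I}\tilde\xi_t$, and replace its factors by lognormal ones, one at a time. Each resulting term retains at least $cN$ good factors. Hence, for $|u|\le c_1N$,
$$
|E(V^z)-e^{z(z-1)s_I/2}|\le C\varepsilon_I|z|(1+|z|)^3e^{-c\min(u^2,N)} .
$$
By (12), the left side is at most $C$ for all $u$. The integral in Lemma 6 is therefore at most $C\varepsilon_I+C/N\le C\varepsilon_I$.

Finally, $W_I\le V$ and $\operatorname{pr}(\xi_t<1/2)\le16E(x^4)\le Cm_t/N^2$. Replacing $V$ by $W_I$ changes $E\min(V,k)$ by at most $C\varepsilon_Ik$. It changes $E(V-k)_+$ by at most
$$
k^{-2}E(V^3;V\ne W_I)\le k^{-2}\sum_{t\in I}\operatorname{pr}(\xi_t<1/2)\prod_{l\in I\setminus\{t\}}E(\tilde\xi_l^3)\le C\varepsilon_Ik^{-2}.
$$
Lemma 5 completes the proof. ∎

### S3.3 Proof of Proposition 3

The function $1-H_Q$ is concave, non-decreasing, zero at zero and at most one. So for any $k>0$, (10) gives
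$$
E(W^2)\le\frac{1+\mathrm{IAT}_\infty(f,Q)}2\le\frac{E(W^2)+k}{1-H_Q(k)} .
$$
Here $s=Tv/N\to\infty$ and $T/N^2=o(s)$. By (11), $E(W^{3/2})\le\exp\{3s/8+o(s)\}$, while $E(W^2)=\exp\{s+o(s)\}$.

Take $k=e^{7s/8}$. Then $H_Q(k)\le k^{-1/2}E(W^{3/2})\to0$ and $k=o\{E(W^2)\}$. It follows that $\mathrm{IAT}_\infty(f,Q)\sim2(1+v/N)^T$. The same argument gives $\mathrm{IAT}_\infty(f,L_s)\sim2e^{Tv/N}$. Take the logarithm of the ratio. ∎

### S3.4 Proof of Theorem 5

Let $\mathcal F_t$ be generated by the particles up to time $t$. Given $\mathcal F_{t-1}$, the particles at time $t$ are independent with a common law $\mu_t$. Write $\eta_t^N$ for their empirical measure.

With $h_{T+1}=1$ we have $\eta_t^N(h_t)=\eta_t^N\{g(y_t\mid\cdot)\}\,\mu_{t+1}(h_{t+1})$. This gives the usual martingale factorization (Del Moral, 2004):
$$
W=\prod_{t=1}^T\xi_t,\qquad\xi_t=\eta_t^N(h_t)/\mu_t(h_t).
$$
Given $\mathcal F_{t-1}$, $\xi_t$ is an average of $N$ independent mean-one weights in $[A^{-3},A^3]$, with variance $V_t=\mu_t(h_t^2)/\mu_t(h_t)^2-1$.

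The densities of $\mu_t$ and $\eta_t$ lie in $[1/A,A]$, so $cv_t\le V_t\le Cv_t\le C$. Taylor's theorem gives
$$
E(\xi_t^p\mid\mathcal F_{t-1})\le1+Cv_t/N\qquad(0\le p\le12).\tag{14}
$$
Put $\zeta=z(z-1)/(2N)$ and $\tau_t=(1+u^2)v_t/N$.

*Step 1: one factor.* We claim that, for $|u|\le N$,
$$
|E(\xi_t^z\mid\mathcal F_{t-1})-e^{\zeta V_t}|\le C|z|\min(1,\tau_t)/N .\tag{15}
$$
Work conditionally on $\mathcal F_{t-1}$. Let $S_l=1+N^{-1}\sum_{i\le l}(w_i-1)$, where $w_i$ are the weights. Then $S_l\in[A^{-3},A^3]$ and $S_N=\xi_t$.

Put $\gamma=\zeta V_t/N$ and $b=|z|(1+|z|)^2V_t/N^3$. Taylor's theorem gives
$$E(S_l^z)=E(S_{l-1}^z)+\gamma E(S_{l-1}^{z-2})+O(b).$$
For $S=S_{l-1}$,
$$
|E(S^{z-2})-E(S^z)|\le|E(S^{-2})-1|+E(|S^z-1|\,|S^{-2}-1|)\le C(1+|z|)/N .
$$
Also $|e^\gamma-1-\gamma|\le Cb$ when $|u|\le N$. Hence $E(S_l^z)=e^\gamma E(S_{l-1}^z)+O(b)$. Iterating, the total error is at most
$$Cb\sum_{l<N}e^{l\operatorname{Re}\gamma}\le Cb\min\{N,N^2/(u^2V_t)\},$$
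which proves (15).

*Step 2: the conditional variance.* Let $\Phi_{i,t}$ map a predictive law at time $i$ to the resulting predictive law at time $t$. For $j<t$,
$$
\mu_t-\eta_t=\{\Phi_{j+1,t}(\mu_{j+1})-\Phi_{j+1,t}(\eta_{j+1})\}+\sum_{i=j+1}^{t-1}\{\Phi_{i,t}(\eta_i^N)-\Phi_{i,t}(\mu_i)\}.
$$
For bounded $\phi$ and $i<t$, $\Phi_{i,t}(\cdot)(\phi)$ is a weighted average of $x\mapsto E\{\phi(X_t)\mid X_i=x,y_{i:t-1}\}$, with weights whose ratios are at most $A^3$. The hidden chain conditioned on the data has Doeblin constant $A^{-2}$. So this function has oscillation at most $C\rho^{t-i}\eta_t(|\phi|)$, where $\rho=1-A^{-2}$.

Given $\mathcal F_{i-1}$, the $i$th summand is the error of a self-normalized average of $N$ independent terms. Its root mean square is at most $CN^{-1/2}$ times this oscillation, and its mean is at most $C/N$ times this oscillation in modulus.

Choose $\ell=\lceil\log N/\log(1/\rho)\rceil$ and $j=t-\ell\ge0$. Write $E_j$ and $\|\cdot\|_p$ for expectations and norms given $\mathcal F_j$. Summing over $i$,
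$$
|E_j(\mu_t-\eta_t)(\phi)|\le C\eta_t(|\phi|)/N,\qquad\|(\mu_t-\eta_t)(\phi)\|_2\le C\eta_t(|\phi|)/\sqrt N .
$$
Take $\phi=h_t/\eta_t(h_t)-1$, and apply these bounds to $X=\mu_t(\phi)$ and $Y=\mu_t(\phi^2)-v_t$. We have $|X|\le Cv_t^{1/2}$, $1+X\ge c$, and
$$
V_t-v_t=\frac{Y-2v_tX-(1+v_t)X^2}{(1+X)^2}=Y-2v_tX+O(X^2+|XY|).
$$
It follows that
$$
|E_j(V_t-v_t)|\le Cv_t/N,\qquad\|V_t-v_t\|_2\le Cv_t/\sqrt N .\tag{16}
$$

*Step 3: one block.* Split $\{1,\dots,T\}$ into at most $As$ intervals $I=(t_0,t_1]$ with $1/A\le s_I\le C$, where $s_I=\sum_{t\in I}v_t/N$. Condition on $\mathcal F_{t_0}$, and put $M_t=\prod_{t_0<i\le t}\xi_i$. By (14), $E|M_t^z|\le C$. Telescoping gives
$$
E(M_{t_1}^z)-e^{z(z-1)s_I/2}=\sum_{t\in I}E\{M_{t-1}^z(\xi_t^z-e^{\zeta v_t})\}\exp\Big(\zeta\sum_{t<i\le t_1}v_i\Big).\tag{17}
$$
The last factor has modulus at most $Cd_t$, where $d_t=\exp(-\sum_{t<i\le t_1}\tau_i/2)$. Since $d_t-d_{t-1}\ge c\min(1,\tau_t)d_t$,
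$$
\sum_{t\in I}\min(1,\tau_t)\,d_t\le C .\tag{18}
$$
Let $|u|\le N$. By (15) and (18), replacing $\xi_t^z-e^{\zeta v_t}$ in (17) by $G_t=e^{\zeta V_t}-e^{\zeta v_t}$ costs at most $C|z|/N$ in total.

For the first $\ell$ indices of $I$, we have $|G_t|\le C|z|(1+|z|)/N$ and, for large $N$, $d_t\le e^{-cu^2}$. These indices contribute at most $C|z|\ell/N$.

For the other indices put $j=t-\ell\ge t_0$. Between $v_t$ and $V_t$ we have $|e^{\zeta v}|\le Ce^{-c\tau_t}$, and $|\zeta|v_t\le C\tau_t|z|/(1+|z|)$. Taylor's theorem to second and first order, with (16), gives
$$
N|E_j(G_t)|+\sqrt N\,\|G_t\|_2\le C\frac{|z|}{1+|z|}\min(1,\tau_t).
$$
The ratio $U=M_{t-1}/M_j$ has fewer than $\ell$ factors, each with $\|\log\xi_i\|_4\le C/\sqrt N$. By (14),
$$\|U^z-1\|_2\le|z|\,\|\log U\|_4\,\|1+U^3\|_4\le C|z|\ell/\sqrt N .$$
Write $M_{t-1}^zG_t=M_j^z\{G_t+(U^z-1)G_t\}$ and condition on $\mathcal F_j$. This yields
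$$|E(M_{t-1}^zG_t)|\le C|z|\ell\min(1,\tau_t)/N .$$

By (18), the modulus of (17) is thus at most $C|z|\ell/N$ for $|u|\le N$. It is at most $C$ for all $u$. The integral in Lemma 6 is therefore at most $C(\log N)^2/N$.

*Step 4: joining the blocks.* By Lemmas 5 and 6 there is an independent factor $\chi_I$, with a non-random law and $\log\kappa(\chi_I)\le C(\log N)^2/N$, such that, given $\mathcal F_{t_0}$,
$$
M_{t_1}\le_{cx}L_I\chi_I,\qquad L_I\le_{cx}M_{t_1}\chi_I ,
$$
where $L_I\sim L_{s_I}$ is independent of everything else.

Apply these conditional comparisons successively, from the last block to the first. With $\chi=\prod_I\chi_I$ and $L=\prod_IL_I\sim L_s$, they give $W\le_{cx}L\chi$ and $L\le_{cx}W\chi$. There are at most $As\le CT/N$ blocks, so $\log\kappa(\chi)\le CT(\log N)^2/N^2$. ∎
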